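\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\title{Lag selection in sparse Toeplitz covariance matrices:\\
the sharp constant, its range of validity,\\ and the suboptimality of thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent Gaussian vectors of dimension $p$ with a Toeplitz correlation matrix. It has $s\le S/2$ non-zero lags, all at most $S<p/2$, whose correlations are at least $\sigma$ in absolute value. No bound on the spectrum is assumed. Put $N=n(p-S)$. Bettache, Butucea and Sorba select these lags by thresholding when $N\sigma^2\gtrsim s\log S$. We prove that, as $S\to\infty$ and for any $n\ge1$, exact recovery has the sharp threshold $N\sigma^2=2\log S$ if and only if $s=o(\log S)$. When $np\gtrsim S\log S$ and $\sigma\le1/(500\log(es))$, the critical order of $N\sigma^2$ is $s+\log S$ for the error probability and $s\log(es)+\log S$ for the Hamming risk. In the same range of $\sigma$, if $S/s\to\infty$, every thresholding of the empirical autocovariances fails below the order $s\log(S/s)$. The upper bounds are attained by a sequential selector built from a family of Cholesky factorizations.
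\end{abstract}

\section{Introduction}
When the residuals of a time series model are not white noise, the next question is at which lags they are correlated. The usual answer is to compute the empirical autocovariances and keep the large ones. However, the correlations that we look for also determine the noise in these estimators, and $s$ correlated lags can multiply its variance by a factor of order $s$. One would like to know how much of this loss is due to the method and how much to the problem.

Let $X_1,\dots,X_n$ be independent with law $\mathcal N_p(0,\Sigma)$, where $\Sigma=[\sigma_{|k-l|}]$ is positive definite and $\sigma_0=1$. The support $\bS=\{j\ge1:\sigma_j\ne0\}$ consists of $s$ lags not exceeding $S<p/2$, and $|\sigma_j|\ge\sigma$ on $\bS$. Throughout,
\[
N=n(p-S),\qquad\text{so that } np/2<N\le np\ \text{ and }\ N>S .
\]
This is the model of Bettache, Butucea and Sorba \cite{BBS}. In their Theorem 4.1 they threshold the empirical autocovariances, and bound the Hamming risk when $\sigma$ is at least of order $\sqrt{s\log(S)/N}$. They give no lower bound. We determine how far this result can be improved. Their testing problem is not considered here.

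\bigskip
{\bf Contributions} Let $s\le S/2$. We first find the sharp constant and its exact range of validity (Corollary~\ref{cor:sharp}). Take $\sigma=a\sqrt{2\log(S)/N}$, with $S\to\infty$ and any $n\ge1$. If $s=o(\log S)$, the minimax probability of not recovering $\bS$ tends to $0$ for $a>1$ and to $1$ for $a<1$. In this range the factor $s$ can therefore be removed altogether, and strong correlations cost nothing even in the constant. If $s$ is not $o(\log S)$, no constant $a$ suffices.

The reason is a second obstruction. For $\sigma\le1/(500\log(es))$, every selector has worst-case Hamming risk at least $c\,s\exp(-CN\sigma^2/s)$ (Theorem~\ref{thm:low1}). The restriction on $\sigma$ is sharp up to a constant, since the model is empty for $\sigma>C/\log(es)$. We show that the two obstructions add up and do not multiply. For such $\sigma$ and $np\ge CS\log S$, the critical order of $N\sigma^2$ is $s+\log S$ for the error probability and $s\log(es)+\log S$ for the Hamming risk (Corollary~\ref{cor:rates}).

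Thresholding does pay a product. For such $\sigma$ and $S/s\to\infty$, it needs $N\sigma^2\gtrsim s\log(S/s)$ however the threshold is chosen (Theorem~\ref{thm:thr}). Our selector instead visits the lags from $S$ down to $1$. It whitens the noise by a triangular map and subtracts the lags already found. The main work is to show that the errors made in these subtractions stay of order $\sqrt{s/N}$ at all steps simultaneously, with no logarithmic factor.

\bigskip
{\bf Bibliography} For sparse Gaussian means, Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST} found the minimax Hamming risk, and Gao and Stoev \cite{GS} studied exact recovery by thresholding under dependent errors. Cai and Liu \cite{CL} recovered the support of a general sparse covariance matrix by adaptive thresholding. Xiao and Wu \cite{XW} thresholded the autocovariances of a short-range dependent series. Their constants depend on dependence measures that bound the spectral density, whereas here $\|\Sigma\|$ can be of order $s$ and $\Sigma$ can be nearly singular. We know of no published lower bound for lag selection over the classes of \cite{BBS}, and of no published improvement of their rate.

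Several of our tools have earlier sources. Hall and Jin \cite{HJ} used Cholesky whitening to detect sparse means, and Ke, Jin and Fan \cite{KJF} used linear filters to select randomly located variables. In both cases the dependence structure is known. Deciding on the coordinates in a fixed order and removing those already found is the decision-feedback principle of communication theory; see Fletcher, Rangan and Goyal \cite{FRG} for its use in support recovery. Our triangular contractions were suggested by the analytic multipliers of McGehee, Pigno and Smith \cite{MPS}. We also use the recursive residuals of Brown, Durbin and Evans \cite{BDE}, the bisection argument of M\'oricz \cite{Mo}, and randomized rounding as in Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS}.

\section{Triangular functionals of the covariance matrix}
We write $\langle M,M'\rangle=\Tr(M^TM')$, $\|M\|_F$ for the Frobenius norm, $\|M\|$ for the operator norm and $\mathrm{sym}(M)=(M+M^T)/2$. The Euclidean norm of a vector is $|\cdot|$ and the $L^q$ norm of a random variable is $\|\cdot\|_q$. The letters $c,C$ denote positive absolute constants, and $C_\eps$ depends only on $\eps$.

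The $j$th diagonal of a matrix consists of its entries $(k,k+j)$. Let $E_j$ be the matrix with ones on this diagonal and zeros elsewhere, and $\bar E_j=E_j/\sqrt{p-j}$. Let $P_j$ be the projection that keeps the diagonals of index strictly larger than $j$. Put
\[
\Sigma_n=\frac1n\sum_{i=1}^nX_iX_i^T,\qquad \xi=\Sigma_n-\Sigma,\qquad
\hat\sigma_j=\frac{\langle E_j,\Sigma_n\rangle}{p-j}.
\]

\begin{definition}[\cite{BBS}]
The class $\cF=\cF(s,S,\sigma)$ consists of the positive definite Toeplitz matrices with $\sigma_0=1$ whose support $\bS\subseteq\{1,\dots,S\}$ has $s$ elements, with $|\sigma_j|\ge\sigma$ on $\bS$. The subclass $\cF_+$ requires $\sigma_j\ge\sigma$ on $\bS$.
\end{definition}

The minimax error probability and the minimax Hamming risk are
\[
P^*(\cF)=\inf_{\hat\bS}\sup_{\Sigma\in\cF}\PP_\Sigma[\hat\bS\ne\bS],\qquad
R^*(\cF)=\inf_{\hat\bS}\sup_{\Sigma\in\cF}\EE_\Sigma\,\#(\hat\bS\,\triangle\,\bS).
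\]
Selectors may be randomized and may depend on $s,S,\sigma$. A supremum over an empty class is $0$. We prove lower bounds for $\cF_+$ and upper bounds for $\cF$, so every result holds for both classes.

We recall a standard inequality; see \cite{LM} and \cite[Section 2.4]{BLM}.

\begin{proposition}\label{prop:tail}
Let $B$ be symmetric, let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors, and let $Q(B)=n^{-1}\sum_iZ_i^TBZ_i-\Tr B$. For $x>0$ and $q\ge2$,
\[
\PP\Big[|Q(B)|>2\|B\|_F\sqrt{x/n}+2\|B\|x/n\Big]\le2e^{-x},\qquad
\|Q(B)\|_q\le\omega_q\|B\|_F,
\]
where $\omega_q=C(\sqrt{q/n}+q/n)$.
\end{proposition}

Indeed, if $b_i$ are the eigenvalues of $B$ and $2|u|\|B\|<n$, then
\begin{equation}\label{eq:mgf}
\log\EE e^{uQ(B)}=-\sum_i\Big(ub_i+\frac n2\log\Big(1-\frac{2ub_i}n\Big)\Big)
\le\frac{u^2\|B\|_F^2}{n-2|u|\|B\|}.
\end{equation}
Since $\|\Sigma\|\le2s+1\le3s$ on $\cF$, we have for $j\le S$
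\begin{equation}\label{eq:raw}
\hat\sigma_j-\sigma_j=Q(B)\quad\text{with}\quad
\|B\|_F\le\frac{3s}{\sqrt{p-S}},\qquad\|B\|\le\frac{3s}{p-S}.
\end{equation}

\begin{definition}
Let $0<\eps\le1$. An \emph{$\eps$-majorant} of $\Sigma$ is a non-random symmetric Toeplitz matrix $\Gamma\succeq\Sigma+\eps I_p$ whose diagonal value $\kappa$ is at most $9$.
\end{definition}

Majorants will be obtained from the data in Section~\ref{sec:sel}. Fix one, with eigenvalues $\mu_1,\dots,\mu_p$. Let $\lambda_r=2^r\eps$ for $0\le r\le\bar r$, where $\bar r$ is the first index with $\lambda_{\bar r}\ge\|\Gamma\|$. Let $\Gamma_r$ have the eigenvectors of $\Gamma$ and the eigenvalues $\max(1,\mu_i/\lambda_r)$. Thus
$\Gamma/\eps=\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_{\bar r}=I_p$.
Factorize $\Gamma_r=L_rL_r^T=U_rU_r^T$, with $L_r$ lower triangular, $U_r$ upper triangular and positive diagonals. Define
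\[
\cA_rM=L_r^{-1}MU_r^{-T},\qquad \gamma_r=\frac{\log\det\Gamma_r}{p-S}.
\]
Both $L_r^{-1}$ and $U_r^{-T}$ are lower triangular. Hence $\cA_r$ is \emph{triangular} in the following sense: the entry $(k,k+j)$ of $\cA_rM$ is a linear function of $P_jM$ plus $w_{r,j}(k)M_{k,k+j}$, with the multiplier
\[
w_{r,j}(k)=\frac1{(L_r)_{kk}\,(U_r)_{k+j,k+j}}.
\]

For $1\le j\le S$ we consider the linear functional
\[
\varphi_j(M)=\frac{\langle E_j,\cA_0M\rangle}{\langle E_j,\cA_0E_j\rangle}.
\]
By triangularity,
\begin{equation}\label{eq:unb}
\varphi_j(\Sigma-P_j\Sigma)=\sigma_j .
\end{equation}
So if the correlations at lags above $j$ were known, we could estimate $\sigma_j$ with error $\varphi_j(\xi)$. The following bound on this error does not involve $s$.

\begin{proposition}\label{prop:base}
There are numbers $\rho_1,\dots,\rho_S\in[-1,1]$, at most $C_\eps$ of which exceed $\eps$, such that for all $x>0$
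\[
\PP_\Sigma\Big[|\varphi_j(\xi)|>\kappa\sqrt{2(1+\rho_j)x/N}+2\kappa x/N\Big]\le2e^{-x}.
\]
\end{proposition}

The correlations above $j$ have to be estimated, and we do so in a seminorm designed for this purpose. For $J\subseteq\{j+1,\dots,S\}$, let $V_J=\mathrm{span}\{E_l:l\in J\}$. Let $\Pi_{r,j,J}$ be the orthogonal projection onto $P_j\cA_rV_J$, and put
\[
\Lambda_{j,J}(M)=\sum_{r=1}^{\bar r}\sqrt{2\gamma_{r-1}}\;\|\Pi_{r,j,J}\,\cA_rM\|_F .
\]
By triangularity, $\Lambda_{j,J}(M)$ depends only on $P_jM$.

\begin{proposition}\label{prop:leak}
For every $H\in V_J$ we have $\displaystyle|\varphi_j(H)|\le\frac{\kappa}{\eps\sqrt{p-S}}\,\Lambda_{j,J}(H)$.
\end{proposition}

\begin{proposition}\label{prop:max}
Let $\Sigma\in\cF$, $\bS_j=\bS\cap\{j+1,\dots,S\}$ and $t\ge1$. With probability at least $1-e^{-t}$,
\[
\max_{1\le j\le S}\Lambda_{j,\bS_j}(\xi)\le C\sqrt s\,\big(\sqrt{t/n}+t/n\big).
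\]
\end{proposition}

Neither the maximum over $j$ nor the sum over $r$ costs a logarithm in this bound. This is what makes the final rate additive.

\section{Lower bounds for lag selection}
Put $\bar\sigma_s=1/(500\log(es))$.

\subsection{Moderately sparse covariance structure}
\begin{theorem}\label{thm:low1}
For all $n\ge1$, $s\le S/2$ and $\sigma\le\bar\sigma_s$,
\[
P^*(\cF_+)\ge\frac14\exp\Big(-14000\,\frac{N\sigma^2}s\Big),\qquad
R^*(\cF_+)\ge\frac s{18}\exp\Big(-14000\,\frac{N\sigma^2}s\Big).
\]
\end{theorem}

In the construction, some lags create a spectral peak of height of order $s$. A block of order $s$ further lags is then moved, by a perturbation whose spectrum lies under the peak.

\begin{remark}
The class $\cF$ is empty for $\sigma>C/\log(es)$. Indeed, by \cite{MPS}, for integers $n_1<\dots<n_m$ the $L^1$ norm of $\sum_ka_ke^{in_kx}$ on the circle is at least $c\sum_k|a_k|/k$. Apply this to the expected periodogram $\sum_{|l|<p}(1-|l|/p)\sigma_{|l|}e^{ilx}$. It is non-negative with mean $1$, and its $2s+1$ non-zero coefficients are at least $\sigma/2$ in absolute value.
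\end{remark}

\subsection{Highly sparse covariance structure}
In asymptotic statements, all of $n,p,s,S,\sigma$ may vary along the sequence.

\begin{theorem}\label{thm:low2}
Fix $\alpha\in(0,2)$. If $S\to\infty$, $s\le\log S$ and $N\sigma^2\le(2-\alpha)\log S$, then $P^*(\cF_+)\to1$.
\end{theorem}

\subsection{Thresholding procedures}
\begin{theorem}\label{thm:thr}
Assume that $S/s\to\infty$, $\sigma\le\bar\sigma_s$ and $N\sigma^2\le s\log(S/s)/1250$. Then there are matrices $\Sigma\in\cF_+$ such that
\[
\PP_\Sigma\Big[\max_{j\le S,\ j\notin\bS}\hat\sigma_j>\min_{j\in\bS}|\hat\sigma_j|\Big]\to1 .
\]
\end{theorem}

On this event the selectors $\{j\le S:|\hat\sigma_j|>\tau\}$ and $\{j\le S:\hat\sigma_j>\tau\}$ of \cite{BBS} are wrong for every $\tau$. A data-driven threshold therefore does not help.

\section{Sequential lag-selection for stationary time series}\label{sec:sel}
Given $\eps$, a Toeplitz matrix $\Gamma\succeq\eps I_p$ and a threshold $\tau$, start from $J=\emptyset$. For $j=S,S-1,\dots,1$:
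\begin{enumerate}
\item Let $\hat T_j$ minimize $\Lambda_{j,J}(\Sigma_n-T)$ over $T\in V_J$. In case of ties, take the minimizer of least Frobenius norm.
\item Compute $\tilde\sigma_j=\varphi_j(\Sigma_n-\hat T_j)$, and add $j$ to $J$ if $|\tilde\sigma_j|>\tau$.
\end{enumerate}
The final set is denoted by $\hat\bS(\Gamma,\tau)$. Each step is a convex problem, and there is no search over subsets.

\begin{theorem}\label{thm:oracle}
Let $\Sigma\in\cF$, let $\Gamma$ be an $\eps$-majorant with diagonal value $\kappa$, and let $t\ge1$. Put $\Delta=C_\eps\sqrt{s/N}\,(\sqrt t+t/\sqrt n)$, with $C_\eps$ large enough. Then $\PP_\Sigma[\hat\bS(\Gamma,\tau)\ne\bS]\le5e^{-t}$ provided that
\[
\kappa\sqrt{\frac{2(1+\eps)\log S}N}+\Delta\le\tau<\sigma-\Delta .
\]
\end{theorem}

The next two theorems assume no knowledge of $\Gamma$. In the first, $\Gamma$ comes from a periodogram computed on part of the data. In the second, when $s$ is small, it comes from a random rounding of the $\hat\sigma_j$. This needs no sample splitting, so it preserves the constant and applies to $n=1$.

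\begin{theorem}\label{thm:up1}
There is an absolute constant $C_1$ such that, for $t\ge1$,
\[
P^*(\cF)\le6e^{-t}\qquad\text{and}\qquad R^*(\cF)\le12\,s\,e^{-t},
\]
provided that $np\ge C_1S(t+\log S)$ and $N\sigma^2\ge C_1(st+\log S)$.
\end{theorem}

\begin{theorem}\label{thm:up2}
Fix $\alpha>0$ and let $S\to\infty$. Assume that
\begin{equation}\label{eq:H}
s^7\le np\qquad\text{or}\qquad np\ge2C_1S\log S .
\end{equation}
If $N\sigma^2\ge(2+\alpha)\log S$ and $N\sigma^2/s\to\infty$, then $P^*(\cF)\to0$.
\end{theorem}

The two conditions on $N\sigma^2$ cannot be weakened. Indeed, let $S\to\infty$, $s\le S/2$ and $\sigma\le\bar\sigma_s$, and suppose that $P^*\to0$. Then $N\sigma^2/s\to\infty$ by Theorem~\ref{thm:low1}. It follows that $\liminf N\sigma^2/\log S\ge2$, directly when $s>\log S$ and by Theorem~\ref{thm:low2} otherwise.

\begin{corollary}\label{cor:sharp}
Let $S\to\infty$, $s\le S/2$, $n\ge1$, and $\sigma=a\sqrt{2\log(S)/(n(p-S))}$ with $a>0$ fixed.
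\begin{enumerate}
\item If $s=o(\log S)$, then $P^*\to0$ for $a>1$ and $P^*\to1$ for $a<1$.
\item If $s$ is not $o(\log S)$, then $\limsup P^*>0$ for every $a$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:rates}
Let $\sigma_P$ and $\sigma_R$ be the infima of the values of $\sigma$ for which $P^*\le1/100$ and $R^*\le1/100$, respectively. If $s\le S/2$ and $np\ge CS\log S$ with $C$ large enough, then, up to absolute constants,
\[
\sigma_P\asymp\min\bigg\{\sqrt{\frac{s+\log S}N},\frac1{\log(es)}\bigg\},\qquad
\sigma_R\asymp\min\bigg\{\sqrt{\frac{s\log(es)+\log S}N},\frac1{\log(es)}\bigg\}.
\]
\end{corollary}

{\bf Discussion} Table~\ref{tab} compares the rates under the assumptions of Corollary~\ref{cor:rates}, when the corresponding values of $\sigma$ are below $\bar\sigma_s$.

a) For the error probability, the condition of \cite{BBS} on $N\sigma^2$ can be improved by a factor of order $\min(s,\log S)$, and by no more.

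b) For the Hamming risk, it has the optimal order exactly when $s$ is bounded or $\log s\asymp\log S$. The two criteria differ because a single wrong decision can involve order $s$ lags.

c) Condition \eqref{eq:H} holds for all $n\ge1$ if $S\le cp/\log p$, and for all $S<p/2$ if $n\ge C\log p$. We have no matching upper bound when $n\lesssim\log p$, $S\gtrsim p/\log p$ and $s>(np)^{1/7}$ hold together, because we cannot then construct a majorant from the data. The lower bounds and Corollary~\ref{cor:sharp} do not need \eqref{eq:H}.

\begin{table}[h]
\caption{Order of $N\sigma^2$ for lag selection}\label{tab}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Condition used in \cite{BBS} & $s\log S$\\ \hline
Necessary for thresholding, when $S/s\to\infty$ & $s\log(S/s)$\\ \hline
Necessary and sufficient, Hamming risk & $s\log(es)+\log S$\\ \hline
Necessary and sufficient, error probability & $s+\log S$\\ \hline
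\end{tabular}
\end{center}
\end{table}

\section{Proofs}
We start with two facts that are used several times.

First, $(L_r)_{kk}^2=\min\{v^T\Gamma_rv:\ v_k=1,\ v_i=0\text{ for }i>k\}$. Hence $(L_r)_{kk}$ is non-increasing in $r$ and lies in $[1,\sqrt{\kappa/\eps}]$. Moreover $\sum_k\log(L_r)_{kk}=\frac12\log\det\Gamma_r$. The same holds for $U_r$. Therefore $w_{r,j}(k)$ is non-decreasing in $r$ and, for $1\le j\le S$,
\begin{equation}\label{eq:w}
\frac\eps\kappa\le w_{r,j}(k)\le1,\qquad
\frac1{p-j}\sum_{k=1}^{p-j}\log\frac1{w_{r,j}(k)}\le\gamma_r .
\end{equation}
The number $\langle\bar E_j,\cA_r\bar E_j\rangle$ is the average of the $w_{r,j}(k)$. By \eqref{eq:w} and Jensen's inequality,
\begin{equation}\label{eq:pivot}
\langle\bar E_j,\cA_r\bar E_j\rangle\ge\max\{\eps/\kappa,\ e^{-\gamma_r}\}.
\end{equation}

Second, let $F_r=\Gamma^{1/2}L_r^{-T}$, $G_r=\Gamma^{1/2}U_r^{-T}$ and $\Theta=\Sigma^{1/2}\Gamma^{-1/2}$, so that $\|\Theta\|\le1$. Writing $X_i=\Sigma^{1/2}Z_i$, we get for any matrix $M$
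\begin{equation}\label{eq:form}
\langle M,\cA_r\xi\rangle=Q(B),\qquad B=\Theta\,\mathrm{sym}(F_rMG_r^T)\,\Theta^T .
\end{equation}
The matrix $F_rF_r^T=G_rG_r^T=\Gamma\Gamma_r^{-1}$ has eigenvalues $\min(\mu_i,\lambda_r)$. Also $\|F_rMG_r^T\|_F^2=\langle M^TF_r^TF_rM,\,G_r^TG_r\rangle$. It follows that
\begin{equation}\label{eq:B}
\|B\|_F\le\lambda_r\|M\|_F,\qquad
\|B\|_F^2\le\|M\|^2\sum_i\min(\mu_i,\lambda_r)^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:base}}
The matrices $F_0/\sqrt\eps$ and $G_0/\sqrt\eps$ are orthogonal. Denote their columns by $a_k$ and $b_k$, and put $a_k=b_k=0$ for $k\notin\{1,\dots,p\}$. For $j\in\mathbb Z$ let $W_j=\sum_ka_kb_{k+j}^T$. For $1\le j\le S$ let $\rho_j=\Tr(W_j^2)/(p-j)$, which lies in $[-1,1]$.

We have $F_0\bar E_jG_0^T=\eps W_j/\sqrt{p-j}$. So for $r=0$ and $M=\bar E_j$, the matrix in \eqref{eq:form} satisfies
\[
\|B\|_F^2\le\eps^2(1+\rho_j)/2,\qquad\|B\|\le\eps/\sqrt{p-j}.
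\]
By \eqref{eq:pivot}, $|\varphi_j(\xi)|\le\kappa|Q(B)|/(\eps\sqrt{p-j})$. The tail bound now follows from Proposition~\ref{prop:tail}.

It remains to count the lags with $\rho_j>\eps$. Let $y_1,\dots,y_p$ be the columns of $\Gamma^{1/2}$. Then $(a_k)$ is their Gram--Schmidt basis, and $(b_k)$ is their Gram--Schmidt basis in the reverse order. The distance $\ell_k$ from $y_k$ to the span of its predecessors lies in $[\sqrt\eps,\sqrt\kappa]$. Since $\Gamma$ is Toeplitz, there is an orthogonal matrix $O$ with $Oy_k=y_{k+1}$ for $k<p$.

Let $0\le d<p$ and $1\le k\le p-d$. The vector $O^da_k$ equals $y_{k+d}/\ell_k$ plus a combination of earlier $y_i$, so $a_{k+d}^TO^da_k=\ell_{k+d}/\ell_k$. Using $1-x\le\log(1/x)$ and telescoping,
\[
\sum_{k\in\mathbb Z}|O^da_k-a_{k+d}|^2\le2d+2\sum_{k=1}^{p-d}\log\frac{\ell_k}{\ell_{k+d}}\le\nu d,
\qquad\nu=2+\log(9/\eps).
\]
The same bound holds for $(b_k)$, by reversing the order and using $O^{-1}$. Consequently,
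\[
\|W_{j+d}-W_jO^{-d}\|_F^2\le\nu d,\qquad\|W_{j-d}-O^dW_j\|_F^2\le\nu d .
\]
As $\|W_i\|_F^2\le p$ for all $i$, this gives
\[
|\Tr(W_{j+d}W_{j-d})-\Tr(W_j^2)|\le2\sqrt{\nu dp}.
\]
If $\rho_j>\eps$, then $\Tr(W_j^2)>\eps p/2$. Hence $\Tr(W_{j+d}W_{j-d})\ge\eps p/4$ for all integers $0\le d\le\eps^2p/(64\nu)$.

On the other hand, the $W_i$ are mutually orthogonal and vanish for $|i|\ge p$. Bessel's inequality applied to each $W_i^T$ gives $\sum_{i,i'}\Tr(W_iW_{i'})^2\le2p^3$. The pairs $(j+d,j-d)$ are distinct, so at most $2048\,\nu/\eps^4$ lags have $\rho_j>\eps$. \qed

\subsection{Proof of Proposition \ref{prop:leak}}
For $1\le r\le\bar r$ let $\Psi_r=\cA_{r-1}\cA_r^{-1}$, that is,
\[
\Psi_rM=(L_{r-1}^{-1}L_r)\,M\,(U_{r-1}^{-1}U_r)^T .
\]
Since $\Gamma_r\preceq\Gamma_{r-1}$, both factors have operator norm at most $1$. So $\Psi_r$ is a contraction for the Frobenius norm. It is triangular, and its multipliers on the $j$th diagonal are
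$\psi_r(k)=w_{r-1,j}(k)/w_{r,j}(k)\in[w_{r-1,j}(k),1]$.

Define matrices $u_r$ supported on the $j$th diagonal by $u_0=\bar E_j$ and $u_r(k)=\psi_r(k)u_{r-1}(k)$. Their entries lie in $[0,(p-j)^{-1/2}]$. By triangularity, the adjoint of $\Psi_r$ satisfies $\Psi_r^*u_{r-1}=u_r+h_r$ with $h_r=P_jh_r$. The contraction property and \eqref{eq:w} give
\[
\|h_r\|_F^2\le\|u_{r-1}\|_F^2-\|u_r\|_F^2\le\frac1{p-j}\sum_k\big(1-\psi_r(k)^2\big)
\le\frac2{p-j}\sum_k\log\frac1{\psi_r(k)}\le2\gamma_{r-1}.
\]
Moreover,
\[
\langle u_{r-1},\cA_{r-1}H\rangle=\langle u_r,\cA_rH\rangle+\langle h_r,P_j\cA_rH\rangle .
\]
We sum this identity over $r$. The term $\langle u_{\bar r},\cA_{\bar r}H\rangle=\langle u_{\bar r},H\rangle$ is zero, because $H$ vanishes on the $j$th diagonal. For $H\in V_J$ we also have $P_j\cA_rH=\Pi_{r,j,J}\cA_rH$. Hence $|\langle\bar E_j,\cA_0H\rangle|\le\Lambda_{j,J}(H)$, and \eqref{eq:pivot} ends the proof. \qed

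\subsection{Proof of Proposition \ref{prop:max}}
We need a maximal inequality for projections that are not nested.

\begin{lemma}\label{lem:max}
Let $x_1,\dots,x_s\in\mathbb R^D$ have norm at most $1$. Assume that their first non-zero coordinates are at least $e^{-\gamma}$ and occupy distinct positions, forming a set $\cK$. Let $\Pi_k$ be the orthogonal projection onto the span of the vectors obtained from the $x_i$ by setting the coordinates after the $k$th to zero. Let $q\ge4$, and let $\eta$ be a random vector with $\|u^T\eta\|_q\le b|u|$ for all $u$. Then
\[
\Big\|\max_k|\Pi_k\eta|\Big\|_q\le\Big(\sum_{k\in\cK}\|\eta_k\|_q^2\Big)^{1/2}+12\,b\sqrt{s\gamma}.
\]
\end{lemma}

\begin{proof}
Let $(\delta_k)$ be the canonical basis. Let $\mathcal Z_k$ be the space of vectors in $\mathrm{span}(\delta_1,\dots,\delta_k)$ that are orthogonal to all the $x_i$. These spaces increase with $k$, and $\dim\mathcal Z_k=k-\#(\cK\cap[1,k])$. For $k\notin\cK$, let $z_k$ be the unit vector of $\mathcal Z_k$ orthogonal to $\mathcal Z_{k-1}$ with $z_k(k)>0$. Then
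\begin{align}
\Pi_k&=\sum_{i\le k}\delta_i\delta_i^T-\sum_{i\le k,\,i\notin\cK}z_iz_i^T\notag\\
&=\sum_{i\le k,\,i\in\cK}\delta_i\delta_i^T+\sum_{i\le k,\,i\notin\cK}\delta_i(\delta_i-z_i)^T
+\sum_{i\le k,\,i\notin\cK}(\delta_i-z_i)z_i^T .\label{eq:three}
\end{align}

Let $X$ be the matrix with columns $x_i$. The columns of $X(X^TX)^{-1/2}$ and the $z_k$ together form an orthogonal matrix. Complementary minors of an orthogonal matrix have the same absolute value. We use the rows $\cK$ for the first group of columns and the other rows for the second. The submatrix $X_\cK$ of $X$ is triangular after reordering its columns, and the submatrix formed by the $z_k$ is triangular. By Hadamard's inequality, $\det(X^TX)\le1$. Therefore
\[
\prod_{k\notin\cK}z_k(k)=\frac{|\det X_\cK|}{\sqrt{\det(X^TX)}}\ge e^{-s\gamma}.
\]
The weights $g_k=|\delta_k-z_k|^2=2(1-z_k(k))\le2\log(1/z_k(k))$ thus have sum at most $2s\gamma$.

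For any fixed matrix $A$, Minkowski's inequality in $L^{q/2}$ gives
\begin{equation}\label{eq:mink}
\big\|\,|A\eta|\,\big\|_q^2\le\sum_i\|(A\eta)_i\|_q^2\le b^2\|A\|_F^2 .
\end{equation}
Apply the three sums in \eqref{eq:three} to $\eta$. The norms of the first two resulting vectors are non-decreasing in $k$. By \eqref{eq:mink}, their maxima contribute at most $(\sum_{k\in\cK}\|\eta_k\|_q^2)^{1/2}$ and $b\sqrt{2s\gamma}$.

For the third sum, consider an interval of indices with total weight $g$. The $z_i$ are orthonormal, so by \eqref{eq:mink} the norm of the sum of $(\delta_i-z_i)z_i^T\eta$ over this interval is at most $b\sqrt g$ in $L^q$. We claim that the largest norm of its initial partial sums is at most $7b\sqrt g$ in $L^q$. We argue by induction on the number of terms. Choose an index such that the parts strictly before it and strictly after it each have weight at most $g/2$. The maximum is at most the norm of the partial sum up to this index, plus the larger of the maxima of the two parts. Its $L^q$ norm is thus at most
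\[
b\sqrt g+2^{1/q}\cdot7b\sqrt{g/2}\le(1+7\cdot2^{-1/4})\,b\sqrt g\le7b\sqrt g .
\]
This proves the claim. The lemma follows since $8\sqrt2<12$.
\end{proof}

Take an orthonormal basis of the space of matrices in which each element is supported on one diagonal. Order it by decreasing index of the diagonal, with $\bar E_l$ first on the $l$th diagonal. Fix $r$. The matrices $x_l=\cA_r\bar E_l$, $l\in\bS$, have Frobenius norm at most $1$, because $\Gamma_r\succeq I_p$. By triangularity and \eqref{eq:pivot}, they satisfy the assumptions of Lemma~\ref{lem:max} with $\gamma=\gamma_r$, and $\cK$ consists of the positions of the $\bar E_l$, $l\in\bS$. Since $P_jx_l=0$ for $l\le j$, each $\Pi_{r,j,\bS_j}$ is one of the projections $\Pi_k$.

Let $\eta=\cA_r\xi$. By \eqref{eq:B} and Proposition~\ref{prop:tail}, we may take $b=\omega_q\lambda_r$, and
\[
\|\langle\bar E_l,\eta\rangle\|_q\le\omega_q\sqrt{v_r},\qquad
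v_r=\frac1{p-S}\sum_i\min(\mu_i,\lambda_r)^2 .
\]
The lemma and the triangle inequality give
\begin{equation}\label{eq:sum}
\Big\|\max_j\Lambda_{j,\bS_j}(\xi)\Big\|_q\le\omega_q\sqrt s\,
\sum_{r=1}^{\bar r}\sqrt{2\lambda_r\gamma_{r-1}}\Big(\sqrt{v_r/\lambda_r}+12\sqrt{\lambda_r\gamma_r}\Big).
\end{equation}
For every $\mu>0$, summing geometric series shows that
\[
\sum_{r:\,\lambda_r\le\mu}\lambda_r\log\frac\mu{\lambda_r}\le\sum_{r:\,\lambda_r\le\mu}\sqrt{\lambda_r\mu}\le4\mu,
\qquad\sum_r\frac{\min(\mu,\lambda_r)^2}{\lambda_r}\le4\mu .
\]
We have $\sum_i\mu_i=\kappa p\le18(p-S)$. So $\sum_r\lambda_r\gamma_r$ and $\sum_rv_r/\lambda_r$ are both at most $72$. Since $\lambda_r=2\lambda_{r-1}$, the Cauchy--Schwarz inequality bounds the sum in \eqref{eq:sum} by an absolute constant. We conclude by Markov's inequality with $q=\max(4,t)$. \qed

\subsection{Proof of Theorem \ref{thm:low1}}
For $|x|\le\pi$, let $K_m(x)=\sum_{|l|<m}(1-|l|/m)e^{ilx}$ be the Fej\'er kernel, so that $0\le K_m\le m$. Put
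\[
\Omega_m=5\sum_{k=1}^m\frac{K_k}k .
\]
This polynomial has degree $m-1$, non-negative coefficients and mean at most $5\log(em)$. Since $K_k(x)\ge4k/\pi^2$ for $|x|\le\pi/k$, we have $\Omega_m(x)\ge2\lfloor\min(m,\pi/|x|)\rfloor\ge\min(m,\pi/|x|)$. For an interval of integers $J$, let $D_J(x)=\sum_{l\in J}e^{ilx}$. Then $|D_J(x)|\le\min(\#J,\pi/|x|)$, and so
\begin{equation}\label{eq:dir}
|D_J|\le\max(1,\#J/m)\,\Omega_m .
\end{equation}

Let $m=\lceil s/9\rceil$ and consider the intervals of integers
\[
J=[1,s+m],\qquad J_0=[m,4m-3],\qquad\cB_0=[2m-1,3m-2].
\]
Let $J_1$ and $\cB_1$ be the translates of $J_0$ and $\cB_0$ by $5m-4$. For $i\in\{0,1\}$, let $\chi_i(l)$ be the Fourier coefficients of $K_mD_{J_i}/m$. They lie in $[0,1]$ and equal $1$ on $\cB_i$. The supports of $\chi_0$ and $\chi_1$ are $[1,5m-4]$ and $[5m-3,10m-8]$. These are disjoint, and they lie in $J$ because $s\ge9m-8$. Hence the sequence
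\[
u_i=2\cdot\mathbf 1_J-\mathbf 1_{\cB_0}-\mathbf 1_{\cB_1}-\chi_i
\]
is at least $1$ on $J\setminus\cB_i$ and vanishes elsewhere. Define
\[
f_i(x)=c_0+\frac14K_m(x)+50\,\sigma\,\Omega_m(x)+2\sigma\sum_{l\ge1}u_i(l)\cos(lx),
\]
where $c_0$ makes the mean equal to $1$. Since $\sigma\le\bar\sigma_s$, we have $c_0\ge\frac34-250\sigma\log(em)\ge\frac14$. By \eqref{eq:dir}, $|\sum_lu_i(l)\cos(lx)|\le(20+1+1+3)\Omega_m(x)$. Therefore
\[
f_i\ge(1+K_m)/4 .
\]

Let $\Sigma^{(i)}$ be the $p\times p$ Toeplitz matrix of the Fourier coefficients of $f_i$. It is positive definite. The coefficients of $K_m$ and $\Omega_m$ are non-negative and vanish at lags $l\ge m$, in particular on $\cB_i$. So $\Sigma^{(i)}$ has support $J\setminus\cB_i$, which consists of $s$ lags not exceeding $2s\le S$, and $\Sigma^{(i)}\in\cF_+$. The two supports differ in $2m$ lags.

We have $|f_1-f_0|\le4\sigma K_m|D_{J_0}|/m$. Thus $g=f_1/f_0-1$ satisfies
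\[
|g|\le16\sigma|D_{J_0}|/m\le48\sigma<1/2 .
\]
The matrix $\Sigma^{(i)}$ is a principal submatrix of the circulant matrix of order $2p$ with eigenvalues $f_i(x_k)$, where $x_k=\pi k/p$. The two circulant matrices have the same eigenvectors, and taking marginals does not increase the Kullback--Leibler divergence. By the discrete Parseval identity, the laws $\PP_0,\PP_1$ of the sample satisfy
\begin{align*}
\mathrm{KL}(\PP_1,\PP_0)&\le\frac n2\sum_{k=1}^{2p}\big(g(x_k)-\log(1+g(x_k))\big)
\le\frac n2\sum_{k=1}^{2p}g(x_k)^2\\
&\le\frac n2\cdot\frac{256\sigma^2}{m^2}\cdot2p(3m-2)\le14000\,\frac{N\sigma^2}s .
\end{align*}
By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}, the two error probabilities of any test between $\PP_0$ and $\PP_1$ sum to at least $\frac12e^{-\mathrm{KL}}$. This gives $P^*\ge\frac14e^{-\mathrm{KL}}$. Applying it to the decision on each of the $2m$ lags of $\cB_0\cup\cB_1$ gives $R^*\ge\frac m2e^{-\mathrm{KL}}$. \qed

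\subsection{Proof of Theorem \ref{thm:low2}}
Let $m=\lfloor S/\log S\rfloor$, and for $S-m<j\le S$ put
\[
\Sigma^{(0)}=I_p+\sigma\sum_{l=1}^{s-1}(E_l+E_l^T),\qquad
\Sigma^{(j)}=\Sigma^{(0)}+\sigma(E_j+E_j^T).
\]
Since $N>S$, we have $s\sigma\to0$. So all these matrices are $I_p+o(1)$ in operator norm, and $\Sigma^{(j)}\in\cF_+$ for large $S$.

Let $g_1,\dots,g_p$ be the eigenvalues of $\sigma(\Sigma^{(0)})^{-1/2}(E_j+E_j^T)(\Sigma^{(0)})^{-1/2}$. Uniformly in $j$, we have $\max_k|g_k|\to0$ and $n\sum_kg_k^2=(2+o(1))N\sigma^2$, because $m=o(p-S)$. Under $\PP_j$, the log-likelihood ratio $\ell_j=\log(d\PP_j/d\PP_0)$ has the law of
\[
\frac12\sum_{i=1}^n\sum_{k=1}^p\big(g_kZ_{ik}^2-\log(1+g_k)\big),
\]
with independent standard Gaussian $Z_{ik}$. Its mean is $(\frac12+o(1))N\sigma^2\le(1-\frac\alpha2+o(1))\log S$ and its variance is $O(\log S)$. With $y=(1-\frac\alpha4)\log S$, Chebyshev's inequality gives $\max_j\PP_j[\ell_j>y]\to0$.

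For any selector, the events $\mathcal E_j$ that it returns the support of $\Sigma^{(j)}$ are disjoint. Therefore
\[
\frac1m\sum_j\PP_j[\mathcal E_j]\le\max_j\PP_j[\ell_j>y]+\frac{e^y}m\sum_j\PP_0[\mathcal E_j]
\le o(1)+\frac{S^{1-\alpha/4}}m ,
\]
which tends to $0$. \qed

\subsection{Proof of Theorem \ref{thm:thr}}
Let $\Sigma$ be the Toeplitz matrix of
\[
f(x)=c_0+\frac12K_s(x)+2\sigma\,\Omega_s(x)+2\sigma\sum_{l=1}^s\cos(lx),
\]
where $c_0\ge\frac12-10\sigma\log(es)>0$ makes the mean equal to $1$. By \eqref{eq:dir}, $f>0$. So $\Sigma\in\cF_+$ with $\bS=\{1,\dots,s\}$. Moreover $\sigma_s=\sigma$, and $\sigma_l\ge1/4$ for $0\le l\le s/2$.

With the convention $\sigma_{-l}=\sigma_l$, Wick's formula gives
\[
\mathrm{Cov}(\hat\sigma_j,\hat\sigma_{j'})=\frac1{n(p-j)(p-j')}\sum_{k=1}^{p-j}\sum_{k'=1}^{p-j'}
\big(\sigma_{k-k'}\sigma_{k-k'+j-j'}+\sigma_{k-k'-j'}\sigma_{k-k'+j}\big).
\]
This vanishes if $|j-j'|>2s$. For $j=j'$ all terms are non-negative. At least $s$ integers $l$ satisfy $|l|\le s/2$, and each equals $k-k'$ for at least $(p-j)/2$ pairs. Hence
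\begin{equation}\label{eq:var}
\frac s{32np}\le\mathrm{Var}(\hat\sigma_j)\le\frac{2(2s+1)}N,\qquad1\le j\le S .
\end{equation}

Let $j$ range over the $m=\lfloor S/(3s)\rfloor$ multiples of $3s$ in $[1,S]$, and put $Y_j=\hat\sigma_j/\sqrt{\mathrm{Var}(\hat\sigma_j)}$. These are uncorrelated centered quadratic forms in $np$ standard Gaussian variables, with variance $1$. By \eqref{eq:raw} and \eqref{eq:var}, their matrices have operator norm $O(\sqrt{s/N})=O(m^{-1/2})$.

By the identity in \eqref{eq:mgf}, a centered form $Y$ with operator norm $b\le1/4$ satisfies $\log\EE e^Y=\frac12\mathrm{Var}(Y)(1+O(b))$. Take $\beta=\sqrt{(\log m)/2}$, so that $\beta^3m^{-1/2}\to0$. Uniformly in $j\ne j'$,
\[
\EE e^{\beta Y_j}=e^{\beta^2/2+o(1)},\qquad
\EE e^{\beta(Y_j+Y_{j'})}=e^{\beta^2+o(1)},\qquad
\EE e^{2\beta Y_j}=e^{2\beta^2+o(1)} .
\]
Since $e^{\beta^2}/m\to0$, the first two moments of $m^{-1}\sum_je^{\beta Y_j-\beta^2/2}$ tend to $1$. This average therefore tends to $1$ in probability. So with probability tending to $1$ we have $\max_jY_j\ge\beta/3$, and then, by \eqref{eq:var},
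\[
\max_j\hat\sigma_j\ge\frac1{24}\sqrt{\frac{s\log m}{np}} .
\]
On the other hand, $|\hat\sigma_s|\le\sigma+O_P(\sqrt{s/N})$ by \eqref{eq:var}, and $\sigma\le\frac1{25}\sqrt{s\log(S/s)/(np)}$ by assumption. The result follows because $\log m\sim\log(S/s)\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}
Let $\hat T_j$ and $\tilde\sigma_j$ now denote the quantities computed with the non-random set $J=\bS_j$. Suppose that $|\tilde\sigma_j|>\tau$ holds exactly for $j\in\bS$. Then, by downward induction, the procedure does use $J=\bS_j$ at step $j$, and it returns $\bS$. It is thus enough to bound $\tilde\sigma_j-\sigma_j$.

The matrix $P_j\Sigma$ belongs to $V_{\bS_j}$. Put $H=P_j\Sigma-\hat T_j$ and $\Lambda=\Lambda_{j,\bS_j}$. Since $\hat T_j$ is a minimizer,
\[
\Lambda(H)\le\Lambda(\Sigma_n-\hat T_j)+\Lambda(\Sigma_n-P_j\Sigma)\le2\Lambda(\Sigma_n-P_j\Sigma)=2\Lambda(\xi).
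\]
By \eqref{eq:unb}, $\tilde\sigma_j-\sigma_j=\varphi_j(\xi)+\varphi_j(H)$. By Propositions~\ref{prop:leak} and \ref{prop:max}, with probability at least $1-e^{-t}$ the second term is at most $\Delta/2$ in absolute value for all $j$.

For the first term we use Proposition~\ref{prop:base}. Call a lag special if it belongs to $\bS$ or has $\rho_j>\eps$. There are at most $s+C_\eps'$ special lags, where $C_\eps'$ is the constant of that proposition. Take $x=t+\log(s+C_\eps')$ for these lags and $x=t+\log S$ for the others. Recall that $N\ge n$ and $\log S\le\sqrt N$. With probability at least $1-4e^{-t}$, we obtain
\[
|\varphi_j(\xi)|\le\frac\Delta2\ \text{ for special }j,\qquad
|\varphi_j(\xi)|\le\kappa\sqrt{\frac{2(1+\eps)\log S}N}+\frac\Delta2\ \text{ for the other }j .
\]
On the intersection of the two events, $|\tilde\sigma_j|\ge\sigma-\Delta>\tau$ for $j\in\bS$, and $|\tilde\sigma_j|\le\tau$ for $j\notin\bS$. \qed

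\subsection{Proof of Theorem \ref{thm:up1}}
Let $m=2S+1\le p$. Cut each $X_i$ into $\lfloor(p+S)/(3S+1)\rfloor\ge p/(8S)$ blocks of length $m$, separated by $S$ unused coordinates. The blocks are independent with law $\mathcal N_m(0,\Sigma')$, where $\Sigma'$ is the leading $m\times m$ submatrix of $\Sigma$. This matrix belongs to the class $\cF$ in dimension $m$ and has support $\bS$. Form two disjoint groups of $n_1\ge np/(24S)$ blocks each.

From the blocks $Y_1,\dots,Y_{n_1}$ of the first group, compute the periodogram
\[
\Phi(x)=\frac1{n_1m}\sum_{h=1}^{n_1}\Big|\sum_{k=1}^mY_h(k)e^{ikx}\Big|^2=\sum_{|l|<m}c_le^{ilx},
\qquad\bar\Phi=\EE\Phi .
\]
Write $T(g)$ for the $m\times m$ Toeplitz matrix of the Fourier coefficients of $g$. The matrix $2T(\bar\Phi)-\Sigma'$ is the entrywise product of $\Sigma'$ and $[1-2|k-l|/m]$. The latter is the Gram matrix of the vectors $m^{-1/2}(1,\dots,1,-1,\dots,-1)$ with $k=1,\dots,m$ positive entries. By Schur's product theorem, $2T(\bar\Phi)\succeq\Sigma'$.

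Each $\Phi(x)$, and also $c_0$, is an average of $n_1$ independent copies of a non-negative quadratic form. For such a form, $\|B\|\le\|B\|_F\le\Tr B$. By Proposition~\ref{prop:tail}, each of these averages deviates from its mean by more than half of that mean with probability at most $2e^{-n_1/25}$. If $C_1$ is large, then with probability at least $1-e^{-t}$ we have $c_0\le3/2$, and $\Phi\ge\bar\Phi/2$ at $13m^2$ equally spaced points of the circle.

On this event $|c_l|\le c_0\le3/2$, so the derivative of $\Phi-\bar\Phi/2$ is bounded by $2m^2$. Hence $\Phi\ge(\bar\Phi-1)/2$ everywhere, and
\[
\Gamma:=4T(\Phi)+3I_m\succeq2T(\bar\Phi)+I_m\succeq\Sigma'+I_m,\qquad\kappa=4c_0+3\le9 .
\]

Conditionally on the first group, apply Theorem~\ref{thm:oracle} to the second group with $\eps=1$ and $\tau=\sigma/2$. There $N$ is replaced by $n_1(S+1)\ge N/24$. Since $t\le n_1$, we have $\Delta\le C\sqrt{st/N}$. So the condition on $\tau$ holds if $C_1$ is large, and the total error probability is at most $6e^{-t}$.

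Finally, replace the output by the empty set whenever it has more than $s$ elements. The Hamming loss is then at most $2s$, which gives the bound on $R^*$. \qed

\subsection{Proof of Theorem \ref{thm:up2}}
We may treat separately the subsequences on which $s^7>np$ and $s^7\le np$. On the first, $np\ge2C_1S\log S$, and $s>S^{1/7}\ge\log S$ for large $S$. Theorem~\ref{thm:up1} then applies with $t\to\infty$ slowly enough.

Assume now that $s^7\le np$. Fix $\eps\le1$ such that $2(1+\eps)(1+2\eps)^2<2+\alpha$, and let $h=\eps/(2s)$. Draw one variable $\upsilon$, uniform on $[0,1)$ and independent of the data, and put $[y]=h\lfloor y/h+\upsilon\rfloor$. Let $\hat\Gamma$ be the symmetric Toeplitz matrix with diagonal value $1+2\eps$, with entries $[\hat\sigma_j]$ at the lags $1\le j\le S$, and with zeros beyond. The selector is $\hat\bS(\hat\Gamma,\tau)$, or the empty set if $\hat\Gamma\not\succeq\eps I_p$.

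Define $\Gamma$ in the same way from the $[\sigma_j]$. It depends on $\upsilon$ but not on the data. We have $[0]=0$ and $|[y]-y|\le h$, so $\|\Gamma-\Sigma-2\eps I_p\|\le2sh=\eps$. For every value of $\upsilon$, the matrix $\Gamma$ is therefore an $\eps$-majorant with $\kappa=1+2\eps$.

By \eqref{eq:raw} and Proposition~\ref{prop:tail} with $x=2\log S$, with probability at least $1-2/S$,
\[
\max_{j\le S}|\hat\sigma_j-\sigma_j|\le\vartheta:=21\,s\sqrt{\log(S)/N}.
\]
On this event, $\hat\Gamma\ne\Gamma$ requires some $\sigma_j/h+\upsilon$ to lie within $\vartheta/h$ of an integer. The $\sigma_j$, $j\ge1$, take at most $s+1$ distinct values. Hence
\[
\PP[\hat\Gamma\ne\Gamma]\le\frac2S+\frac{2(s+1)\vartheta}h\le\frac2S+C_\eps\,s^3\sqrt{\frac{\log N}N}\to0,
\]
because $s^3\le(2N)^{3/7}$.

Since $N\sigma^2/s\to\infty$, we can let $t\to\infty$ so slowly that $\Delta=o(\sigma)$. Take $\tau=\kappa\sqrt{2(1+\eps)\log(S)/N}+\Delta$. By the choice of $\eps$, we have $\tau<\sigma-\Delta$ eventually. Theorem~\ref{thm:oracle}, applied to $\Gamma$ conditionally on $\upsilon$, bounds the error probability by $5e^{-t}+\PP[\hat\Gamma\ne\Gamma]$. This tends to $0$ uniformly over $\cF$. \qed

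\subsection{Proof of Corollaries \ref{cor:sharp} and \ref{cor:rates}}
In Corollary~\ref{cor:sharp}, suppose first that $s=o(\log S)$. Then $s^7\le S\le np$ eventually and $N\sigma^2/s\to\infty$, so Theorems~\ref{thm:up2} and \ref{thm:low2} apply. Otherwise $N\sigma^2/s$ is bounded along a subsequence. Also $\sigma\le a\sqrt{2\log(S)/S}\le\bar\sigma_s$ eventually, so Theorem~\ref{thm:low1} applies.

The upper bounds in Corollary~\ref{cor:rates} follow from Theorem~\ref{thm:up1} with $t=7$ and $t=8+\log s$, and from the emptiness of $\cF$ for $\sigma>C/\log(es)$. For the lower bounds, Theorem~\ref{thm:low1} gives
\[
\sigma_P\ge\min\big\{c\sqrt{s/N},\,\bar\sigma_s\big\},\qquad
\sigma_R\ge\min\big\{c\sqrt{s\log(es)/N},\,\bar\sigma_s\big\}.
\]
This is enough if $s>\log S$ or if $S$ is below an absolute constant. Theorem~\ref{thm:low2} holds along every sequence, so there is an absolute $S_0$ such that $R^*\ge P^*\ge1/2$ whenever $S\ge S_0$, $s\le\log S$ and $N\sigma^2\le\log S$. This supplies the term $\log S$ in the remaining case. \qed

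\end{document}
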